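# Fano's Inequality under Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The private Fano inequality of Acharya, Sun and Zhang shows that choosing among $M$ distributions within total variation distance $\gamma$ takes $\Omega(\log M/(\gamma\varepsilon))$ samples under pure differential privacy. Their proof tolerates only $\delta=O(1/M)$. We prove a Fano inequality for all $(\varepsilon,\delta)$, in which $M$ is replaced by the expansion of a random walk on the hypotheses.

For hypotheses indexed by the unit ball of an arbitrary norm, we give lower bounds from couplings alone that are optimal in the worst case, up to absolute constants. For i.i.d. samples from a family that is Lipschitz in total variation, the full pure-privacy bound holds up to $\delta=\varepsilon/\sqrt{\log M}$, and this threshold is optimal. We apply these results to finite-dimensional convex classes and Gaussian mixtures, and we determine the private sample complexity of discrete distribution estimation in $\ell_2$.

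## 1 Introduction

Fano's inequality turns a large set of separated but statistically similar hypotheses into a minimax lower bound. Acharya, Sun and Zhang [ASZ21] gave a private version, in which similarity means that datasets can be coupled at small expected Hamming distance. It requires no likelihood calculations, but it is essentially confined to pure privacy. Under approximate privacy one uses instead their version of Assouad's lemma, which loses polynomial factors for Gaussians, or fingerprinting, which needs information about the score of the model. We show that coupling conditions suffice under approximate privacy, provided that they hold locally.

*Differential privacy* [DMNS06]. A randomized estimator $\hat\theta:\mathcal X^n\to\Theta$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\hat\theta(x)\in A)\le e^\varepsilon\Pr(\hat\theta(y)\in A)+\delta$$
for all events $A$ and all $x,y$ differing in one row. We take $\varepsilon>0$ and $0\le\delta\le1$, and write
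$$\bar\varepsilon=\varepsilon+\delta,\qquad L=\log(e+\varepsilon/\delta)\quad(L=\infty\text{ if }\delta=0).$$

**Setting.** We are given a class $\mathcal P$ of distributions on $\mathcal X^n$, a parameter $\theta:\mathcal P\to\Theta$, and a pseudo-metric $\ell$ on $\Theta$. The private minimax risk is
$$R(\mathcal P,\ell,\varepsilon,\delta)=\inf_{\hat\theta\ (\varepsilon,\delta)\text{-DP}}\ \sup_{p\in\mathcal P}\ \mathbb E_{X\sim p}\,\ell(\hat\theta(X),\theta(p)).$$
In distribution estimation, $\mathcal P=\mathcal Q^n=\{q^n:q\in\mathcal Q\}$ and $\theta(q^n)=q$. The least $n$ with risk at most $\alpha$ is $S(\mathcal Q,\ell,\alpha,\varepsilon,\delta)$.

The metric $W(p,p')$ is the infimum of $\mathbb E\,d_{\rm Ham}(X,Y)$ over couplings of $p$ and $p'$. Volume is denoted by $|\cdot|$. All spaces are standard Borel, and all unspecified constants are absolute.

**Organization.** Section 2 states the results and compares them with earlier work. Section 3 treats the applications. Section 4 proves the main theorems and their optimality, and Section 5 constructs the random walks that we need.

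## 2 Results

*An observation.* A packing and its diameter cannot give more than $L/\bar\varepsilon$. If a dataset consists of $O(L/\bar\varepsilon)$ copies of the index of the hypothesis, a private histogram recovers that index, however large $M$ is. A stronger bound must therefore compare hypotheses that are close together, even though the loss does not separate them. In high dimension this is possible, because a short random step already leaves any small set with high probability.

### 2.1 $(\varepsilon,\delta)$-DP Fano's inequality

**Theorem 1.** *Let $p_1,\dots,p_M\in\mathcal P$, and let $(U,V)$ be a random pair of indices with common marginal $\pi$. For $z\in\Theta$ put $B_z=\{u:\ell(z,\theta(p_u))<\alpha/2\}$. Suppose that*

*(a) $\mathbb E[f(U)\mathbf 1_{B_z}(U)g(V)]\le\sqrt\lambda\,\|f\|_{L^2(\pi)}\|g\|_{L^2(\pi)}$ for all $z$ and all $f,g\ge0$,*

*(b) $\mathbb E\,D_{KL}(p_U,p_V)\le\beta$, where $\beta=\infty$ is allowed,*

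*(c) $\mathbb E\,W(p_U,p_V)\le D$.*

*Then for every $\kappa>0$ with $\sqrt\lambda+\sqrt\kappa<1$,*
$$R(\mathcal P,\ell,\varepsilon,\delta)\ge\frac\alpha2\left(1-\frac{\min\{\beta,(\varepsilon+\delta/\kappa)D\}+\log2}{2\log\frac1{\sqrt\lambda+\sqrt\kappa}}\right).$$
*More precisely, when $X\sim p_U$, every $(\varepsilon,\delta)$-DP estimator has loss at least $\alpha/2$ with probability at least the expression in parentheses.*

For an $\alpha$-separated family and independent uniform $U,V$, condition (a) holds with $\lambda=1/M$. Taking $\delta=0$ and $\kappa\to0$ gives the classical Fano bound and the threshold $D=\Omega(\log M/\varepsilon)$ of [ASZ21, Theorem 2]. The small-risk part of that theorem follows as well (Section 4.1). In general, (c) charges only for the steps that the pair $(U,V)$ takes.

**Corollary 2.** *Suppose (a) and (c) hold with $\lambda\le1/64$ and $400\bar\varepsilon D\le\min\{\log(1/\lambda),L\}$. Then the loss is at least $\alpha/2$ with probability at least $1/2$, and the risk is at least $\alpha/4$.*

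### 2.2 DP Fano's inequality in normed spaces

Let $K$ be the unit ball of any norm $\|\cdot\|$ on $\mathbb R^d$. A maximal packing of $K$ at a small constant scale has $\log M=\Theta(d)$. The next theorem allows arbitrary dependence between rows.

**Theorem 3.** *Let $\{p_u:u\in K\}\subseteq\mathcal P$ and $0<t\le1$. Suppose that*

*(a) $\ell(\theta(p_u),\theta(p_v))\ge\alpha$ whenever $\|u-v\|>1/16$,*

*(b) $W(p_u,p_v)\le D$ whenever $\|u-v\|\le t$.*

*Put $\Psi=\min\{td,\ t\sqrt{dL},\ L\}$. If $D\le c\Psi/\bar\varepsilon$, then $R(\mathcal P,\ell,\varepsilon,\delta)\ge\alpha/4$.*

*Conversely, for all $d$, $t\in[d^{-1/2},1]$, $\varepsilon\le1$ and $\delta$, some family indexed by the cube satisfies (a) and (b) with $D\le C\Psi/\bar\varepsilon$ and has risk at most $\alpha/100$.*

At $t=1$ this is the packing bound $\min\{d,L\}$. If $W(p_u,p_v)\le D_0\|u-v\|$, a small $t$ shows that accuracy requires $\bar\varepsilon D_0=\Omega(\min\{d,\sqrt{dL}\})$. For $L\le d$ this gains a factor of $\sqrt{d/L}$.

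### 2.3 DP Fano's inequality for independent samples

**Theorem 4.** *Let $\{q_u:u\in K\}\subseteq\mathcal Q$, and let $B$ be a symmetric convex body with $|B|\le16^{-d}|K|$. Suppose that*

*(a) $\ell(q_u,q_v)\ge\alpha$ whenever $u-v\notin B$,*

*(b) $d_{TV}(q_u,q_v)\le\gamma\|u-v\|$ for all $u,v$.*

*Then $R(\mathcal Q^n,\ell,\varepsilon,\delta)\ge\alpha/4$ whenever*
$$n\le\frac{d}{\gamma\,(e^\varepsilon-1+4\sqrt d\,\delta)}.$$

*Conversely, for all $d$, $\gamma\le1$, $\varepsilon\le1$ and $\delta$, some family satisfying (a) and (b) has risk at most $\alpha/100$ with $n=O\big(d/(\gamma(\varepsilon+\sqrt d\,\delta))\big)$.*

No common support, finite Fisher information or tail condition is assumed. Table 1 compares the bounds.

| Result | Rows | Necessary size of $D_0$ | Range of $\delta$ |
|---|---|---|---|
| [ASZ21] | arbitrary | $d/\varepsilon$ | $e^{-\Omega(d)}$ |
| Packing with group privacy | arbitrary | $\min\{d,L\}/\bar\varepsilon$ | all |
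| Theorem 3 | arbitrary | $\min\{d,\sqrt{dL}\}/\bar\varepsilon$ | all |
| Theorem 4 | i.i.d., $D_0=n\gamma$ | $d/(\varepsilon+\sqrt d\,\delta)$ | all |

*Table 1. Lower bounds, up to constants, for $\varepsilon\le1$ and families with $W(p_u,p_v)\le D_0\|u-v\|$.*

### 2.4 Applications

In the applications, $\varepsilon\le1$ and $\alpha$ is below an absolute constant.

*Convex classes.* Every compact convex class of dimension $d$ has sample complexity $\Theta(d/(\alpha\varepsilon))$ in total variation when $\alpha$ is small compared with its inradius, $\varepsilon\le\alpha$, and $\delta\le\varepsilon/\sqrt d$ (Theorem 5). The constants do not depend on the class. The case of the simplex is in [ASZ21].

*Gaussian mixtures.* For mixtures of $k$ identity-covariance Gaussians in $\mathbb R^d$, [ASZ21] proves a privacy cost of $\Omega(kd/(\alpha\varepsilon))$ for $\delta=0$. Theorem 6 extends this to $\delta\le\varepsilon/\sqrt{kd}$ with no logarithmic loss. It matches the privacy term of [BKSW19] up to logarithmic factors.

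*$k$-ary distributions in $\ell_2$.* For $k\alpha^2>1$, the bounds of [ASZ21] are $\log(k\alpha^2)$ against $\log k$ under pure privacy, and they differ by a factor of $\log k$ under approximate privacy. Theorem 7 closes both gaps.

### 2.5 Related and prior work

#### 2.5.1 Private distribution estimation

General upper bounds come from private hypothesis selection [BKSW19]. Fingerprinting gives lower bounds for a single Gaussian and for binary product distributions [KLSU19]. For mixtures with arbitrary covariances, [AMN24] proves lower bounds, up to logarithmic factors, when $\delta\le(\alpha\varepsilon/d)^{O(1)}$. The algorithms in Section 3 are assembled from standard mechanisms.

#### 2.5.2 Lower bounds in differential privacy

*Packing and coupling.* Volume arguments for pure privacy go back to [HT10]. Lalanne, Garivier and Gribonval [LGG23] sharpen the constants of [ASZ21] and treat concentrated privacy. In their $(\varepsilon,\delta)$ theorem, the privacy term involving $\log M$ requires $\delta=0$. Versions of the packing argument that retain $\delta$ appear in [BD14, CXZ24], and are subject to the barrier described above. Our lower bound in Theorem 7 needs only this packing case, applied block by block.

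*Fingerprinting.* The rate $\sqrt{d\log(1/\delta)}$ was proved for marginal queries in [SU16]. It was extended in [KN17] to means over convex bodies under Euclidean loss, in general with logarithmic losses. Theorem 3 assumes no linear statistic and applies to every norm.

The closest predecessors of Theorem 4 are fingerprinting for exponential families [KMS22] and the score attack of Cai, Wang and Zhang [CWZ23]. We use the same row-by-row derivative identity. The general bound of [CWZ23] involves the Fisher information and a model-dependent tail integral. We replace both by the Lipschitz constant in total variation and obtain the optimal dependence on $\delta$.

*Geometric tools.* Expansion is an established source of lower bounds for hashing and near-neighbor search [MNP07, PTW10]. Isoperimetry plays the same role for random partitions of normed spaces [Nao21]. Lemma 10 is a finite-step relative of the reverse Faber–Krahn problem posed there and solved in [CS26], although we do not use that solution. We also borrow the skew divergence [Lee99], the log-concavity argument for ground states [BL76], and the use of cosets to realize quotient metrics as transportation distances [KN06]. Applying a Sobolev-type inequality to a posterior goes back to Efroimovich [Efr79].

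## 3 $(\varepsilon,\delta)$-DP distribution estimation

### 3.1 Convex classes

**Theorem 5.** *Let $\mathcal Q$ be a compact convex set of distributions of affine dimension $d$. Suppose it contains a total variation ball of radius $80\alpha$ in its affine hull. Then*
$$\Omega\Big(\frac d{\alpha(\varepsilon+\sqrt d\,\delta)}\Big)\le S(\mathcal Q,d_{TV},\alpha,\varepsilon,\delta)\le O\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\Big).$$

*Proof.* **Lower bound.** Identify the ball with $K$ and apply Theorem 4 with $\gamma=80\alpha$, $B=K/16$ and separation $5\alpha$.

**Upper bound.** Let $\mathcal A$ consist of the sets $\{f>0\}$, where $f$ ranges over the $d$-dimensional span of differences of densities in $\mathcal Q$. It has VC dimension at most $d$, and it attains the total variation distance between any two members of $\mathcal Q$.

Let $P_n$ be the empirical measure and put $\Delta(q)=\sup_{A\in\mathcal A}|P_n(A)-q(A)|$. This function is convex and has sensitivity $1/n$. The true distribution $q^*$ satisfies $\mathbb E\Delta(q^*)=O(\sqrt{d/n})$ [DL01].

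Sample $\hat q\in\mathcal Q$ with Lebesgue density proportional to $e^{-b\Delta}$, where $b=\varepsilon n/2$. This is $\varepsilon$-DP [MT07]. Let $Z(b)=\int_{\mathcal Q}e^{-b(\Delta-\min\Delta)}$. Dilating about a minimizer and using convexity shows that $b^dZ(b)$ is nondecreasing. Hence the mean of $\Delta(\hat q)-\min\Delta$, which equals $-Z'(b)/Z(b)$, is at most $d/b$. Since $d_{TV}(\hat q,q^*)\le\Delta(\hat q)+\Delta(q^*)$, the risk is $O(\sqrt{d/n}+d/(\varepsilon n))$. ∎

**Remark.** For all sufficiently small $\alpha$, the lower bound holds for any $d$-parameter model that is continuously differentiable in $L^1$ near a point where its derivative is injective. Near that point, total variation is within a factor of two of a norm on the parameters, so Theorem 4 applies.

### 3.2 Gaussian mixtures

Let $\mathcal G_{k,d}$ consist of the mixtures of $k$ Gaussians $\mathcal N(\mu,I_d)$ with $\|\mu\|_2\le r$.

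**Theorem 6.** *Suppose the Euclidean ball of radius $r-1$ contains points $c_1,\dots,c_k$ at mutual distances at least $2+\sqrt{8\log(2k/\alpha)}$. Then*
$$S(\mathcal G_{k,d},d_{TV},\alpha,\varepsilon,\delta)=\Omega\Big(\frac{kd}{\alpha(\varepsilon+\sqrt{kd}\,\delta)}\Big).$$

*Proof.* Give $(\mathbb R^d)^k$ the norm $\max_j\|u_j\|_2$. With $\gamma=1200\alpha\le1$, let
$$q_u=\frac1k\sum_j\mathcal N(c_j+\gamma u_j,I_d).$$
Two identity-covariance Gaussians whose means are $x\le2$ apart have total variation distance between $x/4$ and $x$. This gives condition (b) of Theorem 4.

By a union bound, component $j$ has mass at most $\alpha/2$ outside the Voronoi cell of $c_j$. To distinguish $q_u$ from $q_v$, use in each cell the optimal test for the corresponding pair of components. This yields
$$d_{TV}(q_u,q_v)\ge\frac\gamma{4k}\sum_j\|u_j-v_j\|_2-\alpha.$$
The right side exceeds $5\alpha$ when $u-v$ lies outside $B=\{w:\sum_j\|w_j\|_2\le k/48\}$. Finally,
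$$\frac{|B|}{|K|}=\frac{(d!)^k(k/48)^{kd}}{(kd)!}\le(e/48)^{kd}\le16^{-kd}.$$
Apply Theorem 4 in dimension $kd$. ∎

### 3.3 $k$-ary distributions in $\ell_2$ distance

**Theorem 7.** *For the simplex $\Delta_k$ with $k\ge2$,*
$$S(\Delta_k,\ell_2,\alpha,\varepsilon,\delta)=\Theta\left(\frac1{\alpha^2}+\frac1{\varepsilon+\delta}\min\Big\{\frac{\sqrt k}\alpha,\ \frac{\log(e+k\alpha^2)}{\alpha^2},\ \frac{L}{\alpha^2}\Big\}\right).$$

We use two standard tools. Put $\delta_0=\min\{1/2,\delta/\varepsilon\}$, so that $\log(1/\delta_0)\le L$. The *stable histogram* adds $\mathrm{Lap}(2/n)$ noise to the nonzero empirical frequencies and discards results below $(1+2\log(2/\delta_0))/n$. It is $(1,\delta_0)$-DP [Vad17]. The second tool is amplification by subsampling.

**Lemma 8.** *Let $m=\lceil6/\bar\varepsilon\rceil$. Choose one uniform row from each of $n$ groups of $m$ rows, and run a $(1,\delta_0)$-DP algorithm on the chosen rows. The result is $(\varepsilon,\delta)$-DP.*

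*Proof.* Let an event have probabilities $P,Q$ on two neighboring inputs. Let $P_1,Q_1$ be its probabilities given that the differing row is chosen, and $P_0$ its probability otherwise. Then $P_1\le e\min\{P_0,Q_1\}+\delta_0$ and $\min\{P_0,Q_1\}\le Q$. Hence
$$P-Q=(P_1-Q_1)/m\le(2Q+\delta_0)/m.$$
This is at most $\varepsilon Q+\delta$ if $\delta\le\varepsilon$, and at most $\delta$ otherwise. ∎

*Proof of Theorem 7.* For $k\alpha^2\le1$, [ASZ21] proves the lower bound $\Omega(\alpha^{-2}+\sqrt k/(\alpha\bar\varepsilon))$ and a matching upper bound under pure $\bar\varepsilon$-DP. The latter implies $(\varepsilon,\delta)$-DP. So assume $k\alpha^2>1$ and put $h=\min\{\log(e+k\alpha^2),L\}$. We must show that $S=\Theta(h/(\alpha^2\bar\varepsilon))$.

**Lower bound.** Form $s=\lfloor1/(64\alpha^2)\rfloor$ blocks of $b=\lfloor k/s\rfloor\ge64$ symbols. For $u$ uniform in $[b]^s$, let $q_u$ put mass $1/s$ on symbol $u_j$ of each block $j$.

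Decode $u_j$ as the heaviest symbol of the estimate in block $j$. A wrong block contributes at least $1/(2s^2)$ to the squared error. So $N$ wrong blocks force an error of at least $\sqrt{N/2}/s\ge N/(s\sqrt{2s})$.

Fix $j$. Apply Corollary 2 to the $b$ mixtures $\mathbb E[q_u^n\mid u_j=i]$, with zero-one loss, independent uniform indices, $\lambda=1/b$ and $D=n/s$. If $400\bar\varepsilon n\le s\min\{\log b,L\}$, each block is wrong with probability at least $1/2$. The risk is then at least $1/\sqrt{8s}>\alpha$.

**Upper bound.** By Lemma 8 it suffices to give a $(1,\delta_0)$-DP estimator with $n=\lceil Ch/\alpha^2\rceil$. Let $y$ be the empirical distribution, $\sigma=2/n$ and $\tau=4\sigma h$. Set
$$\hat y_x=(y_x+\zeta_x)\mathbf 1\{y_x+\zeta_x>\tau\},\qquad\zeta_x\sim\mathrm{Lap}(\sigma).$$
If $h=L$, add noise only to observed symbols. The estimator is a post-processing of either the Laplace mechanism or the stable histogram.

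At most $2/\tau$ symbols have $y_x\ge\tau/2$, and each has error at most $\tau+|\zeta_x|$. Together they contribute $O(\tau)$ to the expected squared error.

Every other symbol has squared error at most $y_x^2+\zeta_x^2\mathbf 1\{\zeta_x>\tau/2\}$. The first terms sum to at most $\tau/2$. Each second term has mean $O(\sigma^2e^{-h})$. These means sum to $O(n\sigma^2)$ if $h=L$ and to $O(\sigma^2/\alpha^2)$ otherwise, and both quantities are $O(\sigma)$.

Thus $\mathbb E\|\hat y-y\|_2^2=O(h/n)$. The mean squared sampling error is at most $1/n$, and projecting onto $\Delta_k$ does not increase the error. ∎

## 4 Proofs of the theorems

### 4.1 Proof of Theorem 1 and Corollary 2

When $\delta>0$, the KL divergence between output laws can be infinite. We work with the skew divergence
$$J_\kappa(P,Q)=D_{KL}\big(P,(1-\kappa)Q+\kappa P\big).$$
It is jointly convex and at most $D_{KL}(P,Q)$.

**Lemma 9.** *If $P,Q$ are the output laws of an $(\varepsilon,\delta)$-DP estimator under $p,p'$, then $J_\kappa(P,Q)\le(\varepsilon+\delta/\kappa)W(p,p')$.*

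*Proof.* By joint convexity it suffices to treat two fixed datasets at distance $m$. Let $f,g$ be the output densities and put $A=e^{\varepsilon m}$. Write $f=f_1+f_2$ with $f_1=\min\{f,Ag\}$. Group privacy gives $\int f_2\le m\delta A$.

The function $\phi(a,b)=a\log\frac a{(1-\kappa)b+\kappa a}$ is convex and positively homogeneous, so it is subadditive. Therefore
$$\phi(f,g)\le\phi(f_1,g)+\phi(f_2,0)\le c_Af_1+f_2\log(1/\kappa),$$
where $c_A=-\log((1-\kappa)/A+\kappa)\le\varepsilon m$. Also
$$0\le\log(1/\kappa)-c_A=\log\Big(1+\frac{1-\kappa}{\kappa A}\Big)\le\frac1{\kappa A}.$$
Integrating gives $J_\kappa\le\varepsilon m+m\delta/\kappa$. ∎

*Proof of Theorem 1.* Fix an estimator. Let $Q_u$ be its output law under $p_u$, with density $f_u$ relative to a common measure. Given $(U,V)$, draw $Z\sim Q_U$. Define
$$\rho=f_V(Z)/f_U(Z),\qquad G=\{U\in B_Z\},\qquad s=\Pr(G).$$
Data processing and Lemma 9 give
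$$-\mathbb E\log((1-\kappa)\rho+\kappa)=\mathbb E J_\kappa(Q_U,Q_V)\le\min\{\beta,(\varepsilon+\delta/\kappa)D\}.\tag{1}$$

For each $z$, apply (a) to the functions $\sqrt{f_u(z)}\mathbf 1_{B_z}(u)$ and $\sqrt{f_v(z)}$. Then integrate over $z$ and use Cauchy–Schwarz:
$$\mathbb E[\sqrt\rho\,\mathbf 1_G]\le\sqrt\lambda\int\big(\mathbb E[f_U(z)\mathbf 1_{B_z}(U)]\big)^{1/2}\big(\mathbb E f_V(z)\big)^{1/2}\le\sqrt{\lambda s}.\tag{2}$$

Since $(1-\kappa)\rho+\kappa\le(\sqrt\rho+\sqrt\kappa)^2$, Jensen's inequality shows that $G$ contributes to the left side of (1) at least
$$-2s\log\big(\sqrt{\lambda/s}+\sqrt\kappa\big)\ge s\log s-2s\log(\sqrt\lambda+\sqrt\kappa).$$
Since $\mathbb E\rho\le1$, the complement of $G$ contributes at least
$$-(1-s)\log\Big(\frac{1-\kappa}{1-s}+\kappa\Big)\ge(1-s)\log(1-s).$$
Adding these, we obtain
$$2s\log\frac1{\sqrt\lambda+\sqrt\kappa}\le\min\{\beta,(\varepsilon+\delta/\kappa)D\}+\log2.\tag{3}$$
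Outside $G$ the loss is at least $\alpha/2$, which proves the theorem. ∎

**Remark.** For an $\alpha$-separated family, let $(U,V)$ be a uniform pair of distinct indices, so that $\lambda=1/(M-1)$. Now $U\in B_z$ forces $V\notin B_z$. Inserting this indicator in (2) replaces $\lambda$ by $\lambda(1-s)$ in (3). For $\delta=0$ it follows that either $s\le1/2$ or $1-s\ge(M-1)e^{-2\varepsilon D}/4$. Hence
$$R\ge\frac\alpha{16}\min\{1,Me^{-2\varepsilon D}\}.$$
This is the privacy term of [ASZ21, Theorem 2], with a smaller leading constant and with $2$ in place of $10$ in the exponent.

*Proof of Corollary 2.* Take $\kappa=\delta/(64\bar\varepsilon)$, or let $\kappa\to0$ if $\delta=0$. Then $\varepsilon+\delta/\kappa\le65\bar\varepsilon$. The coefficient of $s$ in (3) is at least $\min\{\log\frac1{4\lambda},\log\frac1{4\kappa}\}$. This is at least $\log16$, and also at least $\frac23\min\{\log\frac1\lambda,L\}$. Thus $s\le\frac32\cdot\frac{65}{400}+\frac14<\frac12$. ∎

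### 4.2 Proof of Theorem 3

The geometric input is the following lemma, proved in Section 5.

**Lemma 10.** *For every norm on $\mathbb R^d$ and every $1\le h\le d/20$, there is a pair $(U,V)$ in $K\times K$ with common marginal $\pi$ such that $\|U-V\|\le18\sqrt{h/d}$ and*
$$\mathbb E[f(U)g(V)]\le e^{-h}\|f\|_{L^2(\pi)}\|g\|_{L^2(\pi)}$$
*whenever $f,g\ge0$ vanish outside the same translate of $K/8$.*

**Lower bound.** Suppose first that $d\ge3\cdot10^6$. Put $h=\min\{3L,10^{-6}d\}\ge3$ and $\sigma=18\sqrt{h/d}\le0.018$. Take the pair from Lemma 10 and round both points by the same map to a finite $(\sigma/2)$-net of $K$. Call the results $\bar U,\bar V$.

By (a), each $B_z$ has diameter at most $1/16$. Fix any $u_0\in B_z$. If $\bar U\in B_z$, then both $U$ and $V$ are within $1/16+3\sigma/2<1/8$ of $u_0$. So $(\bar U,\bar V)$ satisfies condition (a) of Theorem 1 with $\lambda=e^{-2h}\le1/64$.

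Subdividing the segment from $\bar U$ to $\bar V$ gives $W(p_{\bar U},p_{\bar V})\le(1+2\sigma/t)D$. Since $\min\{2h,L\}\ge h/3$, Corollary 2 applies when
$$\bar\varepsilon D\le c'\min\{h,t\sqrt{dh}\}.$$
As $t\le1$, this minimum is at least a constant times $\Psi$.

If $d<3\cdot10^6$, choose $u,v\in K$ at distance one. Then $W(p_u,p_v)\le2D/t$. Changing one row moves the output law by at most $\bar\varepsilon$ in total variation. The two output laws are therefore within $2\bar\varepsilon D/t\le2cd\le1/2$ of each other if $c$ is small. Le Cam's two-point bound gives risk at least $\alpha/4$.

**Optimality.** It suffices to construct a family with $D=O(\Psi)$ and a $(1,\delta_0)$-DP estimator. We may then repeat every row $\lceil6/\bar\varepsilon\rceil$ times and use Lemma 8.

Let $K=[-1,1]^d$. For an integer $N\ge64$, put $a(u)=\lfloor Nu\rfloor$, coordinatewise. Use the parameter $a(u)/N$ and the loss $\min\{1,32\|z-z'\|_\infty\}$. Then (a) holds with $\alpha=1$.

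If $\Psi=L$, let the dataset consist of $O(L)$ copies of $a(u)$. The stable histogram recovers $a(u)$ with probability $0.99$.

Otherwise $\Psi=t\omega\ge1$, where $\omega=\min\{d,\sqrt{dL}\}$. By [SU16] and [GKM21, Theorem 1], any $d$ queries of sensitivity one can be answered under $(1,\delta_0)$-DP with expected $\ell_\infty$ error at most $C_1\omega$, for some $C_1\ge1$. Take $N=\lceil3200C_1\omega\rceil$.

Join two points of $\{-N,\dots,N\}^d$ when their $\ell_\infty$ distance is one. A dataset has one bit for each edge of this graph, and so describes an edge set. Let $p_u$ be uniform on the edge sets whose set of odd-degree vertices is $\{a(u)\}\triangle\{0\}$.

Flipping the edges of a shortest path from $a(u)$ to $a(v)$ maps $p_u$ to $p_v$. Thus (b) holds with $D=Nt+1=O(\Psi)$.

In the other direction, the symmetric difference of any datasets in the supports of $p_u$ and $p_v$ contains a path from $a(u)$ to $a(v)$. Their Hamming distance is therefore at least $\|a(u)-a(v)\|_\infty$. It follows that the queries
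$$F_j(x)=\min_{v,\ y\in\operatorname{supp}p_v}\big(a_j(v)+d_{\rm Ham}(x,y)\big)$$
equal $a_j(u)$ on the support of $p_u$. They have sensitivity one on all datasets. Answering them gives risk at most $32C_1\omega/N\le1/100$. ∎

### 4.3 Proof of Theorem 4

**Lower bound.** Suppose an estimator has loss below $\alpha/2$ with probability at least $s$ under every $q_u^n$. We show that $s\le1/2$.

*Step 1: discretizing and smoothing.* Fix $0<\eta<1$ and a finite $\eta$-net of $K$. Let $Z$ be a net point $z$ minimizing $\ell(\hat\theta,q_z)$. If $u$ is in the net and the loss is below $\alpha/2$, then $u-Z\in B$ by (a).

By (b) the family is separable in total variation, so it has a dominating measure $\mu$. For a smooth probability density $\varphi$ supported in $K$, define
$$\tilde q_u=\int q_{(1-\eta)u+\eta w}\,\varphi(w)\,dw.$$
This family satisfies (b) and is continuously differentiable in $L^1(\mu)$ on the interior of $K$. Also $d_{TV}(\tilde q_u,q_{u'})\le3\gamma\eta$ for a net point $u'$ within $\eta$ of $u$.

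Let $Q_u$ be the law of $Z$ under $\tilde q_u^n$, and put $B_\eta=B+\eta K$. Then
$$\sum_{z:\,u-z\in B_\eta}Q_u(z)\ge s-3n\gamma\eta\qquad(u\in K).\tag{4}$$

*Step 2: trimming the unit ball.* Let $Y$ be uniform on $K$, with covariance $\Sigma$. Define
$$H=K\cap\{w:w^\top\Sigma^{-1}w\le2d\},\qquad\|y\|_*=\max_{w\in H}\langle w,y\rangle.$$
Markov's inequality gives $|H|\ge|K|/2$. A symmetric log-concave real random variable $\zeta$ satisfies $\mathbb E\zeta^2\le2(\mathbb E|\zeta|)^2$ [BMP63]. Applying this to $\langle Y,y\rangle$ gives
$$\|y\|_*\le\sqrt{2d\,y^\top\Sigma y}\le2\sqrt d\ \mathbb E|\langle Y,y\rangle|.\tag{5}$$

*Step 3: privacy bounds the gradient.* Fix an interior point $u$ and write $\xi=\nabla_u\tilde q_u\in L^1(\mu)^d$. Then $\int\xi\,d\mu=0$. Condition (b) and then (5) give
$$\int|\langle w,\xi\rangle|\,d\mu\le2\gamma\quad(w\in K),\qquad\int\|\xi\|_*\,d\mu\le4\gamma\sqrt d.\tag{6}$$

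Let $Q^i(z\mid x)$ be the probability of output $z$ when row $i$ is set to $x$ and the other rows are drawn from $\tilde q_u$. For any fixed $x_0$, the product rule gives
$$\nabla_uQ_u(z)=\sum_{i=1}^n\int\big(Q^i(z\mid x)-Q^i(z\mid x_0)\big)\xi(x)\,d\mu(x).$$
Clip the difference in parentheses at $\pm(e^\varepsilon-1)Q^i(z\mid x_0)$, and call the remainder $b_i(z,x)$. The two privacy inequalities between $x$ and $x_0$, together with $2-e^\varepsilon\le e^{-\varepsilon}$, give $\sum_z|b_i(z,x)|\le2\delta$.

For each $z$, pair $\nabla Q_u(z)$ with a point $w_z\in H$ attaining its norm. Use the first bound in (6) on the clipped part and the second on the remainder. This gives
$$\sum_z\|\nabla Q_u(z)\|_*\le2n\gamma\,(e^\varepsilon-1+4\sqrt d\,\delta)\le2d.\tag{7}$$

*Step 4: accuracy forces a large gradient.* The anisotropic Sobolev inequality [Gro86] states that every compactly supported Lipschitz function $F$ satisfies
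$$\int\|\nabla F\|_*\ge d\,|H|^{1/d}\|F\|_{d/(d-1)}.$$
By Hölder's inequality, the right side is at least $d\,(|H|/|B_\eta|)^{1/d}\int_{z+B_\eta}F$.

Use the prior density $\pi(u)=(d+1)(1-\|u\|)_+/|K|$. Since $H\subseteq K$, we have $\int\|\nabla\pi\|_*\le d+1$. Apply the inequality to $F(u)=\pi(u)Q_u(z)$ and sum over $z$. By (4) and (7),
$$d\Big(\frac{|H|}{|B_\eta|}\Big)^{1/d}(s-3n\gamma\eta)\le(d+1)+2d\le4d.$$
As $\eta\to0$, the volume factor tends to $(|H|/|B|)^{1/d}\ge8$. Hence $s\le1/2$.

**Optimality.** Suppose $\sqrt d\,\delta\le\varepsilon$. For $u\in[-1,1]^d$, give each symbol $(j,\pm)$ mass $\gamma(1\pm u_j)/(2d)$, and give the remaining mass to a symbol $\perp$. Then $d_{TV}(q_u,q_v)=\gamma\|u-v\|_1/(2d)$. The hypotheses hold for total variation loss with $B=\{\|w\|_1\le d/48\}$ and $\alpha=\gamma/96$. A Laplace histogram, projected onto the family, has risk $O(\sqrt{\gamma d/n}+d/(n\varepsilon))$. So $n=O(d/(\gamma\varepsilon))$ suffices.

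Now suppose $\sqrt d\,\delta>\varepsilon$. Let $K$ be the Euclidean ball and $\sigma=10^{-4}/\sqrt d$. Let $q_u$ draw from $\mathcal N(u,\sigma^2I_d)$ with probability $\gamma\sigma$, and return $\perp$ otherwise. The hypotheses hold with loss $\min\{1,16\|u-v\|_2\}$, $B=K/16$ and $\alpha=1$.

Keep each row independently with probability $\delta$. Output the first kept row other than $\perp$, projected onto $K$, or $0$ if there is none. This is $(0,\delta)$-DP. With $n=\lceil6/(\gamma\sigma\delta)\rceil=O(\sqrt d/(\gamma\delta))$, its risk is at most $e^{-6}+16\cdot10^{-4}<1/100$. ∎

## 5 Proof of existence of expanding walks (Lemma 10)

We compare the top eigenvalue of a convolution operator on a ball with that on a ball eight times smaller. We shrink the ball and trim the set of steps until these eigenvalues differ by a factor of $e^h$.

For a symmetric convex body $A\subseteq K$ and $r>0$, let $T$ be the operator on $L^2(rK)$ with kernel $\mathbf 1_A(u-v)/|A|$. Denote its norm by $\Lambda(r,A)$.

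The operator is compact and self-adjoint, and a sufficiently high power has an almost everywhere positive kernel. By Jentzsch's theorem, $\Lambda(r,A)$ is a simple eigenvalue with a positive unit eigenfunction $\psi$, and all other eigenvalues are smaller in modulus. The normalized iterates $T^j\mathbf 1$ thus converge to $\psi$. The convergence is uniform, because $T$ is bounded from $L^2$ to $L^\infty$. Convolution preserves log-concavity by Prékopa's theorem, so $\psi$, extended by zero, is log-concave.

We need three estimates. Put $y=d/h\ge20$.

**(i)** *$\Lambda(2y,K)\ge e^{-h}$.*

For $w\in K$, the set $rK\cap(rK-w)$ contains $(r-1)K$. Testing $T$ on a constant function gives $\Lambda(r,K)\ge(1-1/r)^d$. Take $r=2y$.

**(ii)** *If $\Lambda(r,A)\ge e^{-h}$ and $a=(|A|/|K|)^{1/d}$, then $r\ge(a/e)\sqrt{y/2}$.*

The sharp Young inequality [LL01, Theorem 4.2] states that, for $2/p+1/q=2$,
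$$\iint\psi(u)\psi(v)\chi(u-v)\,du\,dv\le(C_p^2C_q)^d\|\psi\|_p^2\|\chi\|_q,\qquad C_p^2=\frac{p^{1/p}}{p'^{\,1/p'}},$$
where $p'$ is the conjugate exponent. Take $\chi=\mathbf 1_A/|A|$, $x=2/y$, $1/q=1-x$ and $1/p=(1+x)/2$. Then $C_p\le1$ because $p\le2$, and $C_q^2\le(ex)^x$. Also $\|\psi\|_p^2\le|rK|^x$ and $\|\chi\|_q=|A|^{-x}$. Since $xd/2=h$, we get $e^{-h}\le(exr^2/a^2)^h$, which is (ii).

**(iii)** *If $\Lambda(r,A)\ge e^{-2h}$, there is a symmetric convex body $A'\subseteq A$ with $|A'|\ge e^{-3h}|A|$ and $\Lambda(4r,A')\ge e^{-h}$.*

The function $\Gamma(w)=\int\psi(u)\psi(u+w)\,du$ is continuous, even and log-concave. It satisfies $\Gamma\le\Gamma(0)=1$, and its average over $A$ is $\Lambda(r,A)$. Put $A'=\{w\in A:\Gamma(w)\ge e^{-4h}\}$. Then
$$|A'|/|A|\ge e^{-2h}-e^{-4h}\ge e^{-3h}.$$
The unit function $4^{-d/2}\psi(\cdot/4)$ is supported in $4rK$. Its autocorrelation at $w\in A'$ is $\Gamma(w/4)\ge\Gamma(w)^{1/4}\ge e^{-h}$. This proves (iii).

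*The iteration.* Start with $r_0=2y$ and $A_0=K$. We maintain
$$r_j=2^{1-j}y,\qquad|A_j|\ge e^{-3hj}|K|,\qquad\Lambda(r_j,A_j)\ge e^{-h}.$$
These hold at $j=0$ by (i). If $\Lambda(r_j/8,A_j)<e^{-2h}$, stop. Otherwise apply (iii) at radius $r_j/8$ to obtain $A_{j+1}$.

At every stage that is reached, (ii) gives
$$2^{1-j}y\ge e^{-1-3j/y}\sqrt{y/2}.\tag{8}$$
Since $y\ge20$, taking logarithms shows that $j\le4+\log y\le y/2$. So the process stops. At the final pair $(r,A)$, inequality (8) gives $r\ge e^{-5/2}\sqrt{y/2}\ge\sqrt y/18$.

*The walk.* Let $\psi$ be the eigenfunction for this pair, and give $(U',V')$ the density
$$\frac{\psi(u)\psi(v)\mathbf 1_A(u-v)}{|A|\,\Lambda(r,A)}.$$
Both marginals have density $\psi^2$. If $f,g$ vanish outside a translate of $(r/8)K$, translation invariance of the kernel gives
$$\mathbb E[f(U')g(V')]\le\frac{\Lambda(r/8,A)}{\Lambda(r,A)}\|f\psi\|_2\|g\psi\|_2\le e^{-h}\|f\psi\|_2\|g\psi\|_2.$$
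Finally set $(U,V)=(U',V')/r$. Then $\|U-V\|\le1/r\le18\sqrt{h/d}$. ∎
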